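\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{A Short Proof of Truthful Blockchain Consensus\\
When Nodes Do Not Coordinate on False Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mechanism of Gans and Holden, two nodes each report a block and are fined
if the reports differ. The authors' main proposition says that truthful
reporting is the unique subgame perfect equilibrium outcome. Read literally,
this is false: every block is an equilibrium outcome. Their argument uses a
premise that the statement omits, namely that a false report is never matched.
We prove the proposition under that premise, imposed only on equilibrium play,
by two payoff comparisons. The proof needs no backward induction, off-path
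beliefs or division into cases. It covers every pair of nodes, every positive
fine and every Nash equilibrium, pure or mixed, that satisfies the premise. The
premise is also necessary for the conclusion.
\end{abstract}

\newpage

\section{Introduction}

A blockchain grows when its nodes agree on the next block of transactions. The
nodes may all know which block faithfully records what users have broadcast,
but the protocol sees only what the nodes report. Under proof of stake it can
also fine them. \citet{gans2022} use this power to replace a network-wide vote
with an exchange between one proposer and one confirmer. Their main result,
Proposition 1 of that paper, asserts that in every subgame perfect equilibrium
both nodes report the true block at once, however small the fine.

This paper asks how little is needed to prove that result. The answer has to
begin with a correction. \emph{The proposition is false without a further
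hypothesis, so we do not prove it as printed.} Two nodes that expect each other
to report the same false block have no reason to deviate. Gans and Holden set
this possibility aside in the course of their argument. Their proof treats a
false report as having no chance of being matched, and the discussion after it
relies explicitly on the proposer's inability to guess such a report. We state
that premise as a hypothesis, in the weakest form that can yield their
conclusion, and prove the whole conclusion from it for the same mechanism.

The original proof works backwards from the challenge stage that follows a
disagreement. It considers what the proposer believes there, derives his revised
report, and treats three cases according to whether the node that gains from
manipulation is absent, confirming or proposing. We start with the confirmer
instead. A probability distribution on a countable set has an atom, so she
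always has some report that may spare her the fine. She therefore never sends a
report that is sure to go unmatched. Under the premise this makes her truthful,
and the proposer's best response is then immediate. The challenge stage never
has to be solved.

The only earlier proof of which we are aware is that of \citet{gans2022}. The
model, the premise and our final comparison of the proposer's payoffs are
theirs. Their mechanism adapts the simultaneous report mechanism of
\citet{chen2023}, which builds on \citet{moore1988}. It is well known that
rewarding agreement need not select the truth. \citet{waggoner2014} study the
limits of such rewards when reports cannot be verified, and
\citet{williams2019} and \citet{garratt2023} discuss the difficulty for reports
made to smart contracts. \citet{biais2019} find multiple equilibria in proof of
work. The idea that shared information singles out one point of coordination is
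due to \citet{schelling1960}, and we borrow its formulation in terms of symmetry
from \citet{crawford1990}. None of our proofs depends on a cited result.

Section 2 gives the mechanism and the proof, and then examines the premise.
Section 3 concludes.

\section{Mechanism for Confirming a Block}

\subsection{A Two-Node Mechanism}

Messages, or blocks, belong to a countably infinite set $\mathcal M$. The true
block $M_T\in\mathcal M$ is common knowledge among the nodes, and every other
block is called \emph{false}. Fix a block reward $R>0$ and a fine $F>0$. Once a
proposer $p$ (he) and a different node, the confirmer $c$ (she), have been
drawn, the mechanism runs as follows.
\begin{enumerate}
\item The nodes simultaneously send opening messages $M_p$ and $M_c$.
\item If these agree, that block is committed and $p$ is paid $R$.
\item Otherwise each node pays $F$ and the challenge stage follows.
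\end{enumerate}
In the \textbf{challenge stage}:
\begin{enumerate}
\item The proposer, told only that the messages differed, sends a second
message $M_p^C$.
\item If it equals $M_c$, that block is committed, $p$ is paid $R$, and $c$
recovers her fine.
\item Otherwise the pair commits nothing and is excluded, and a new pair is
drawn.
\end{enumerate}

Node $i$ obtains a private benefit $\theta_i(m)\ge0$ if the pair commits $m$,
where $\theta_i$ is a bounded function with $\theta_i(M_T)=0$. Gans and Holden
consider the case in which one node values one manipulated block at $\theta$ and
all other benefits are zero. As in their proof, an excluded pair obtains nothing
from later rounds. The payoffs are thus:
\[
\begin{array}{l|cc}
 & \text{proposer} & \text{confirmer}\\ \hline
M_p=M_c & R+\theta_p(M_c) & \theta_c(M_c)\\
M_p\ne M_c,\ M_p^C=M_c & R-F+\theta_p(M_c) & \theta_c(M_c)\\
M_p\ne M_c,\ M_p^C\ne M_c & -F & -F
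\end{array}
\]
In the first two rows we say that $M_c$ is \emph{matched}.

A node's private information, or type, includes its own benefits. Types may be
correlated, strategies may be mixed, and Nash equilibrium is meant in the
Bayesian sense. Statements about types and equilibrium play hold with
probability one. Since a challenged proposer does not see $M_c$, no subgame
begins after the opening messages. A strategy profile that is a Nash equilibrium
for every realization of the types is therefore subgame perfect.

The premise is that there is \emph{no coordination on false blocks}:
\begin{equation}
\Pr(M_c\text{ is false and is matched})=0. \tag{N}
\end{equation}
This is a condition on the play of an equilibrium. Deviations are unrestricted.

\begin{proposition}\label{main}
For any pair of nodes, every Nash equilibrium satisfying \textup{(N)} has
$M_p=M_c=M_T$, and a subgame perfect equilibrium satisfying \textup{(N)} exists.
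In particular, $M_p=M_c=M_T$ is the unique subgame perfect equilibrium outcome
under \textup{(N)}.
\end{proposition}

\begin{proof}
Since $\mathcal M$ is countable, the confirmer, whatever her type, assigns
positive probability to the event $M_p=m$ for some $m$. Sending $m$ pays her at
least $0$ in that event and at least $-F$ otherwise, hence more than $-F$ in
expectation. By (N), a false message used in equilibrium would pay her exactly
$-F$. So $M_c=M_T$. The proposer then earns $R$ by opening with $M_T$ and at most
$R-F$ by opening with anything else. So $M_p=M_T$.

For existence, let both nodes always send $M_T$. Then (N) holds and, whatever
the types, a different opening lowers the confirmer's payoff from $0$ to $-F$,
or the proposer's from $R$ to at most $R-F$.
\end{proof}

\noindent Several features of the argument deserve comment.
\begin{itemize}
\item The fine is never compared with a private benefit. It can be arbitrarily
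small, and it is not paid in equilibrium. It does not matter whether neither,
one or both of the nodes would gain from manipulation.
\item Condition (N) says that no false block is committed. By itself it allows
lies, fines and failure to commit any block. The proposition shows that
incentives remove all three. Equivalently, \emph{every} Nash equilibrium either
has $M_p=M_c=M_T$ or commits a false block with positive probability.
\item The uniqueness argument makes no use of how $M_p^C$ is chosen. It applies
to any refinement of Nash equilibrium, and remains valid if the challenge stage
is deleted and disagreement simply costs each node $F$.\footnote{One may also
want the truthful equilibrium to have challenge messages that are optimal given
beliefs. This is possible whenever some false block $m_0$ benefits no type of
confirmer. After a false opening, let the proposer believe that $M_c=M_T$ and
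send $M_T$. After a true opening, let him believe that $M_c=m_0$ and send $m_0$.
Deviating to $m_0$ pays the confirmer $0$, which is no gain.}
\end{itemize}

\subsection{Coordination on False Blocks}

The conclusion $M_p=M_c=M_T$ implies (N), so no weaker condition on an
equilibrium can deliver it. Nor does (N) follow from subgame perfection.

\begin{proposition}\label{false}
If \textup{(N)} is not imposed, then for any pair of nodes and any
$m\in\mathcal M$, there is a subgame perfect equilibrium with $M_p=M_c=m$.
\end{proposition}

\begin{proof}
Let both nodes always send $m$. Whatever the types, a different opening lowers
the confirmer's payoff from $\theta_c(m)$ to $-F$, or the proposer's from
$R+\theta_p(m)$ to at most $R-F+\theta_p(m)$.
\end{proof}

\noindent This refutes the unqualified statement, and the failure does not
depend on incredible threats. Two nodes without private benefits who agree on a
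false block $m$ receive their highest possible payoffs, $R$ and $0$. Their
agreement is thus an equilibrium whatever is planned for the challenge stage. In
particular, a proposer challenged after opening with $m$ may believe that
$M_c=M_T$ and send $M_T$, just as in the original proof.

A different mechanism would not help such a pair, so long as its rules do not
depend on $M_T$ and the nodes care only about rewards and fines. They would play
the same game whichever block were true, and one game cannot have two different
unique equilibrium outcomes. This is a standard observation in implementation
theory; compare the monotonicity condition of \citet{maskin1999}.

Gans and Holden motivate their premise by the infinitude of $\mathcal M$ and the
privacy of manipulated blocks. A symmetry assumption in the manner of
\citet{crawford1990} makes this precise. Suppose that each node has at most one
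manipulated block and that the two nodes do not have the same one. Suppose also
that, given its type, each message a node sends puts equal probability on all
blocks other than $M_T$ and its own manipulated block. There are infinitely many
such blocks, so that probability is zero. The nodes then have no false message
in common, and (N) holds. Under this symmetry, Proposition~\ref{main} therefore
also establishes their remark about two manipulators who favor different blocks.

\subsection{Robustness to the Form of the Premise}

One could instead read the premise as a rule of the game, under which false
messages never count as agreeing, even after a deviation. That rule alone does
not give uniqueness: if both nodes always lie, each receives $-F$ and neither
can improve on it unilaterally. The original proof also supposes, however, that
a proposer challenged after a false opening sees some chance that the confirmer
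was truthful. With this added, the result holds on the second reading too. Here
the argument is that of Gans and Holden with its cases merged.

\begin{proposition}\label{rule}
Modify the game so that false messages never count as agreeing. Consider the
Nash equilibria in which a proposer challenged after a false opening best
responds to a belief that gives $M_c=M_T$ positive probability. For any pair of
nodes, all such equilibria have $M_p=M_c=M_T$, and a subgame perfect one exists.
\end{proposition}

\begin{proof}
After a false opening the proposer sends $M_T$, since only that message can
raise his payoff from $-F$ to $R-F$. He therefore always matches $M_T$ at one
stage or the other. The confirmer earns $0$ from $M_T$ and $-F$ from anything
else, so $M_c=M_T$. The proposer then earns $R$ from a true opening and at most
$R-F$ from a false one. The same comparisons show that always sending $M_T$ is an
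equilibrium for all types, with the belief $M_c=M_T$ after a false opening.
\end{proof}

\section{Concluding Remarks}

When nodes do not coordinate on false blocks, immediate and truthful agreement
follows from one best response by each node. That hypothesis is a substantial
one. In the language of distributed consensus, safety is assumed, here as in the
original argument, and what the fine supplies is liveness. Deriving safety
requires something more of the environment, such as the small preference for
honesty studied by \citet{kartik2014}. The mechanisms that Gans and Holden
propose for resolving forks rest on different preferences, and we make no claim
about them.

\end{document}
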